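# A Generic Multivector of Even Grade Is Determined by Its Spectrum: The Expressivity of GLGENN with One Input

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how much information Generalized Lipschitz Group Equivariant Neural Networks (GLGENN) lose by sharing weights. When the input is one multivector of even grade $k$, a scalar output depends only on its characteristic polynomial. We prove that, for every even $k\ge4$ and all sufficiently large even $n$, this polynomial determines almost every $k$-vector of $C\ell_{n,0}$ up to an orthogonal transformation and, if $k\equiv2\pmod 4$, a sign. Hence these networks approximate all orthogonally invariant functions in $L^p$ when $4\mid k$, and only the even ones otherwise. In physical terms, the energy levels of a large Sachdev–Ye–Kitaev Hamiltonian almost surely determine its couplings up to the evident symmetries.

## 1 Introduction

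Geometric (Clifford) algebras supply a small set of operations from which orthogonally equivariant networks can be built (Ruhe et al., 2023). De Haan et al. (2024) examine which multilinear maps these operations express. Filimoshina & Shirokov (2025) introduce GLGENN, which tie the weights of grades congruent modulo 4. The resulting layers are equivariant under a generalized Lipschitz group, whose dimension is exponential in $n$.

A larger group may identify inputs that are geometrically different. For a single input of even grade, the network cannot even distinguish elements that are conjugate in the whole algebra. This suggests our question: **does the spectrum of a $k$-vector determine its orthogonal orbit?** For vectors and bivectors one can use normal forms, but nothing comparable is available for higher grades in large dimension.

The closest earlier work is by Cotler et al. (2019), who conjecture that generic local quantum Hamiltonians are determined by their spectra and discuss extensions to fermions. They prove generic uniqueness for spin systems conditionally on the existence of one suitable example, which they find numerically for a short translation-invariant chain. Loizeau & Sels (2024) study how subsystems can be inferred from spectra. A $k$-vector is, up to a phase, a Hamiltonian of Sachdev–Ye–Kitaev (SYK) type (see Maldacena & Stanford, 2016). We know of no earlier uniqueness theorem for generic Hamiltonians of this type, even up to finitely many possibilities.

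We make three contributions.

- **Spectral determination.** We prove unconditional generic uniqueness for every even $k\ge4$ in all large even dimensions.
- **A rigid family.** We exhibit commuting Hamiltonians that are stably determined by their spectra among all $k$-vectors.
- **Expressivity of GLGENN.** We find which functions of one such input can be approximated in $L^p$. The answer depends on $k$ modulo 4.

Section 2 fixes the setting. Section 3 contains the main theorems, Section 4 applies them to networks, and Section 5 shows that genericity and large dimension are needed. The longer proofs are in the appendix.

## 2 Theoretical Background

### 2.1 Geometric Algebras and Spectra

Let $C\ell=C\ell_{n,0}$ have generators $e_1,\dots,e_n$ with $e_ie_j+e_je_i=2\delta_{ij}$. We write $C\ell^k$ for the subspace of grade $k$ and $\langle x\rangle_0$ for the scalar part. Throughout,
$$k=2r\ge4,\qquad n=2m.$$
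Except in Section 5, $k$ is fixed and $m$ is sufficiently large in terms of $k$.

We have $\mathbb C\otimes C\ell\cong\operatorname{End}(S)$, where $\dim S=2^m$, the generators are Hermitian, and $\langle x\rangle_0=2^{-m}\operatorname{tr}x$. The characteristic polynomial of $x$ (Shirokov, 2021) carries the same information as the *moments*
$$\mu(x)=\big(\langle x\rangle_0,\langle x^2\rangle_0,\dots,\langle x^{2^m}\rangle_0\big).$$

We identify $C\ell^k$ with the real space $W=i^rC\ell^k$ of Hermitian matrices, with norm $|w|^2=\langle w^2\rangle_0$. The map $\mu$ is proper on $W$. Let $G\subset\mathrm{GL}(W)$ be generated by the action of $\mathrm O(n)$ and the scalar $(-1)^r$. This group preserves spectra, by (A.1) below. Put
$$\rho=\binom nk-\binom n2,\qquad \mathcal D=\{x\in W_{\mathbb C}:\ \operatorname{rank}d\mu_x<\rho\}.$$
We call $\mathcal D$ the *critical set*.

The elements $Z_j=-ie_{2j-1}e_{2j}$ are commuting involutions. Let $\mathfrak a$ be the space of real multilinear forms of degree $r$ in $m$ variables. For $a\in\mathfrak a$, put $x_a=a(Z_1,\dots,Z_m)\in W$.

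### 2.2 Networks

Let $C\ell^{\overline j}$ be the sum of the grades congruent to $j$ modulo 4. The linear, geometric product and normalization layers of GLGENN are built from products, projections onto these four subspaces, and norms of the projections.

A *scalar GLGENN* is a finite composition of these layers, scalar parts, and ReLU perceptrons applied to scalars, with a scalar output. Channels may be wired arbitrarily. We exclude the optional conjugation layers, which treat individual grades separately.

## 3 Theoretical Results

### 3.1 The Critical Set

**Theorem 3.1.** *The set $\mathcal D$ has codimension at least two in $W_{\mathbb C}$.*

*Proof.* We expand the eigenvalues near $x_a$ to third order and separate the terms by their denominators. This can be done on every conical hypersurface of parameters $a$. See Appendices B and C. ∎

### 3.2 Spectrally Rigid Multivectors

Let $\eta(x,y)$ be the largest difference between corresponding ordered eigenvalues of $x,y\in W$.

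**Theorem 3.2.** *For every $a$ in a nonempty open subset of $\mathfrak a$, there is a constant $K$ such that*
$$\operatorname{dist}\big(y,\mathrm O(n)x_a\big)^2\le K\,\eta(y,x_a)$$
*for all $y\in W$ with $\eta(y,x_a)$ sufficiently small.*

*Proof.* A sum rule forces a top eigenvector of one special element to be a pure spinor. We then analyze a neighborhood of that element. See Appendix D.1. ∎

**Theorem 3.3.** *There is $x\in W\setminus\mathcal D$ such that every $y\in W$ with $\mu(y)=\mu(x)$ lies in $Gx$.*

*Proof.* We perturb an element from Theorem 3.2. See Appendix D.2. ∎

### 3.3 Generic Multivectors

The plan of combining an infinitesimal statement with one example is due to Cotler et al. (2019). Codimension two allows us to carry it out over the reals. We use the dimension theory of semialgebraic sets (Bochnak et al., 1998).

**Theorem 3.4.** *For every even $k\ge4$ there is $n_0(k)$ with the following property. Let $n\ge n_0(k)$ be even, and let $x$ lie outside a certain proper algebraic subset of $C\ell^k$. Then the $k$-vectors with the same characteristic polynomial as $x$ form*

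- *the single orbit $\mathrm O(n)x$, if $k\equiv0\pmod4$;*
- *the two distinct orbits $\mathrm O(n)x$ and $\mathrm O(n)(-x)$, if $k\equiv2\pmod4$.*

*Proof.* Suppose $g\in\mathrm O(n)$ is not scalar. Take a complex eigenbasis whose first two eigenvalues differ. For each $(k-1)$-set $I\subset\{3,\dots,n\}$, the wedges indexed by $I\cup\{1\}$ and $I\cup\{2\}$ have different eigenvalues. So every eigenspace of $g$ in $W_{\mathbb C}$ has codimension at least
$$\binom{n-2}{k-1}\ge\binom n2+2.$$
Scalar $g$ act trivially. In particular, no element of $\mathrm O(n)$ acts as $-1$.

Gradients of invariants at $x$ are fixed by the stabilizer of $x$. Hence $\operatorname{rank}d\mu_x\le\rho-2$ whenever $x$ has a nontrivial stabilizer in $G$. Thus $G$ acts freely on $W\setminus\mathcal D$, and $\mu$ induces an analytic immersion of the $\rho$-dimensional quotient. Freeness also shows that the two orbits in the second case are distinct.

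The closed semialgebraic set $B=\mu(W\cap\mathcal D)$ has dimension at most $\rho-2$. For points with nontrivial stabilizer this follows from the rank bound, and for the others from Theorem 3.1. Therefore $\mu^{-1}(B)$ has codimension at least two in $W$. The manifold $Y=(W\setminus\mu^{-1}(B))/G$ is connected, and $\mu$ immerses it properly into the complement of $B$.

Call two distinct points of $Y$ *twins* if their local images are the same germ of a submanifold. Having a twin is an open condition. To see that it is closed, let $p_l\to p$, and let $p_l'$ be a twin of $p_l$. By properness we may assume $p_l'\to p'\in Y$, and local injectivity gives $p'\ne p$. The analytic equations of the local image at $p'$ pull back to a connected neighborhood of $p$ and vanish on an open part of it. They therefore vanish on all of it, so $p$ and $p'$ are twins.

Theorem 3.3 gives a point of $Y$ without a twin. By connectedness there are no twins. Two $\rho$-dimensional analytic submanifolds that share no germ meet in a set of $\rho$-dimensional measure zero. A countable cover of $Y$ now shows that almost every $x$ satisfies $\mu^{-1}(\mu(x))=Gx$. The exceptional set is semialgebraic and null, so it lies in a proper algebraic subset. ∎

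In particular, consider an SYK Hamiltonian $i^{k/2}\sum_{|I|=k}J_Ie_I$ on an even number $n\ge n_0(k)$ of Majorana fermions, whose couplings have a joint density. **Almost surely its spectrum determines the couplings up to $G$.**

## 4 Consequences for GLGENN

**Lemma 4.1.** *Every scalar GLGENN on one input $x\in C\ell^k$ is a continuous function of $\mu(x)$. Every continuous function of $\mu(x)$ is a limit of such networks, uniformly on compact sets.*

*Proof.* The power $x^j$ lies in $C\ell^{\overline0}$ if $rj$ is even and in $C\ell^{\overline2}$ otherwise. By induction over layers, every channel is a polynomial in $x$ whose coefficients are continuous functions of $\mu(x)$. Conversely, products and scalar parts compute $\mu(x)$, and ReLU perceptrons are dense among continuous functions on compact sets (Leshno et al., 1993). ∎

**Theorem 4.2.** *Let $k,n$ be as in Theorem 3.4 and $1\le p<\infty$. Let $\mathsf P$ be a compactly supported probability measure on $C\ell^k$ with a density. Let $f\in L^p(\mathsf P)$ be an $\mathrm O(n)$-invariant Borel function, assumed even if $k\equiv2\pmod4$. Then $f$ is an $L^p(\mathsf P)$-limit of scalar GLGENN.*

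*If $k\equiv2\pmod4$, every scalar GLGENN is even, although nonzero odd invariant polynomials exist.*

*Proof.* Composing $f$ with a semialgebraic section of $\mu$ gives a Borel function $\varphi$. By Theorem 3.4, $f=\varphi\circ\mu$ almost everywhere. Approximate $\varphi$ by continuous functions in $L^p(\mu_*\mathsf P)$ and apply Lemma 4.1.

For odd $r$ we have $\mu(-x)=\mu(x)$, while invariant polynomials separate the distinct compact orbits of $x$ and $-x$. ∎

## 5 Examples

**Exceptional inputs exist.** Let $n\ge2k-1$, and put
$$x=e_1\cdots e_k,\qquad y=(e_1\cdots e_k+e_k\cdots e_{2k-1})/\sqrt2.$$
The two terms of $y$ anticommute, so $x^2=y^2=(-1)^r$. Both elements are traceless, hence isospectral. Contraction with vectors has rank $k$ for $x$ and $2k-1$ for $y$, so they lie in different $G$-orbits. Thus Theorem 4.2 cannot be strengthened to uniform approximation.

**Large dimension is needed.** If $\rho>2^m$, generic fibres of $\mu$ have larger dimension than orbits. For $k=4$, this happens for all even $n$ with $8\le n\le28$.

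## 6 Conclusions

On one generic input of even grade in large even dimension, scalar GLGENN lose no invariant information apart from a sign, and they lose that sign exactly when $k\equiv2\pmod4$. We have not computed $n_0(k)$. Odd grades, odd dimensions and indefinite signatures are not covered by our proof.

## Brief Summary of Appendix

Appendix A sets up the spinor basis and the eigenvalue expansion. Appendix B separates the terms of that expansion. Appendix C proves Theorem 3.1, and Appendix D proves Theorems 3.2 and 3.3.

## A Spinor Basis and Perturbation Formulas

We use the Jordan–Wigner basis $|z\rangle$ of $S$, indexed by the cube $\{\pm1\}^m$, with $Z_j|z\rangle=z_j|z\rangle$. The annihilation operators $f_j=(e_{2j-1}+ie_{2j})/2$ are real matrices. The operator $N=\sum f_j^*f_j$ counts the minus signs of $z$. Let $S_j$ be its eigenspaces, $P_j$ their projections, and $\Omega=|1,\dots,1\rangle$. Even elements preserve the parity of $N$.

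The element $U=e_2e_4\cdots e_n$ maps $|z\rangle$ to a multiple of $|{-z}\rangle$ and satisfies $Ue_iU^{-1}=(-1)^m\overline{e_i}$. Hence
$$w^\top=(-1)^rUwU^{-1},\qquad w\in W_{\mathbb C}.\tag{A.1}$$
So transposition belongs to $G$, and $G$ preserves spectra. The antiunitary map $\Theta\psi=U^{-1}\overline\psi$ satisfies
$$\Theta e_i=(-1)^me_i\Theta,\qquad \Theta Z_j=-Z_j\Theta,\qquad \Theta w=(-1)^rw\Theta\quad(w\in W).$$

A *weight* is a vector $\alpha\in\{0,\pm1\}^m$ whose support has even size $|\alpha|\in[2,k]$. It is *long* if $|\alpha|=k$ and *short* otherwise. Let $\chi_\alpha$ be the indicator of the face of the cube where $z$ agrees with $\alpha$ on its support.

Let $f_\alpha$ be the product of the $f_j^*$ with $\alpha_j=1$ and the $f_j$ with $\alpha_j=-1$, ordered so that $f_{-\alpha}=f_\alpha^\top$. Then $f_\alpha|z\rangle=\pm\chi_\alpha(z)|z-2\alpha\rangle$. Every $w\in W_{\mathbb C}$ is uniquely
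$$w=x_b+\sum_\alpha f_\alpha\,w_\alpha(Z),\qquad b\in\mathfrak a_{\mathbb C},$$
where $w_\alpha$ is a multilinear form of degree $r-|\alpha|/2$ in the variables outside the support of $\alpha$. In particular, $w_\alpha$ is a constant for long $\alpha$. We call $w$ *off-diagonal* if $b=0$.

Hermitian elements satisfy $w_{-\alpha}=\overline{w_\alpha}$, and transposition exchanges $w_\alpha$ with $w_{-\alpha}$. The standard maximal torus $\mathbb T\subset\mathrm{SO}(n)$ fixes $x_b$ and multiplies $w_\alpha$ by $e^{i\langle t,\alpha\rangle}$.

For $a\in\mathfrak a_{\mathbb C}$, define the polynomials
$$\ell_\alpha(z)=a(z)-a(z-2\alpha).$$
They have degree at most $r-1$, and their part of degree $r-1$ is $2\partial_\alpha a$.

Put $\delta=1$ for odd $r$ and $\delta=2$ for even $r$. Since $a(-z)=(-1)^ra(z)$, the eigenvalue $a(z)$ of $x_a$ has multiplicity at least $\delta$. We call $z$ *isolated* for $a$ if equality holds. In that case, for $x$ near $x_a$, let $\lambda_z(x)$ be the mean of the $\delta$ eigenvalues near $a(z)$. A contour integral shows that it is a holomorphic function of $\mu(x)$.

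For off-diagonal $w$, the Rayleigh–Schrödinger expansion (Kato, 1966, Chapter II) gives, locally uniformly in $a$,
$$\lambda_z(x_a+w)=a(z)+Q_a(w)(z)+C_a(w)(z)+O(|w|^4),\tag{A.2}$$
where
$$Q_a(w)=\sum_\alpha\frac{\chi_\alpha w_\alpha w_{-\alpha}}{\ell_\alpha},\qquad
C_a(w)=\sum_{\{\alpha,\beta\}}\pm\frac{\chi_\alpha\chi_\beta}{\ell_\alpha\ell_\beta}\big(w_\alpha w_{\beta-\alpha}w_{-\beta}+w_{-\alpha}w_{\alpha-\beta}w_\beta\big).$$
The second sum runs over pairs for which $\beta-\alpha$ is a weight, and its middle factors are evaluated at $z-2\alpha$. A term is read as zero where its indicator vanishes. The signs are constant, because $f_{-\beta}f_{\beta-\alpha}f_\alpha=\pm\chi_\alpha\chi_\beta$. For even $r$, no closed path of length at most three visits both $z$ and $-z$, and these two points contribute equally by (A.1).

**Lemma A.1.** *For generic $a\in\mathfrak a_{\mathbb C}$, all points of the cube are isolated. Given an irreducible hypersurface $D\subset\mathfrak a_{\mathbb C}$, all but at most four points are isolated for generic $a\in D$.*

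*Proof.* We claim that evaluations at up to four points, distinct up to sign, are linearly independent on $\mathfrak a$. By pigeonhole, after changing the signs of the points, there are $r$ coordinates on which all of them equal 1. On these points, every monomial of degree at most two then agrees with a multilinear monomial of degree $r$. In any nonempty set of at most four points, one point can be singled out by fixing two coordinates. Applying this to the support of a relation proves the claim, and hence the first assertion.

If $D$ lies in a proper hyperplane $a(z)=a(z')$, any other equation of this form valid on $D$ is proportional to that one. By the claim, a nontrivial such equation involves only $\pm z,\pm z'$. ∎

A *half-weight* is a vector in $\{0,\pm1\}^m$ with support of size $r$. Vectors are *disjoint* if their supports are. A *triangle* is a pair $\{\alpha,\beta\}$ with $\alpha,\beta,\beta-\alpha$ long. Three disjoint half-weights $u,v,w$ give the triangle $\{u-v,u-w\}$.

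**Lemma A.2.** *Let $\sigma$ be an odd function on long weights, with values in $\mathbb C$ or $\mathbb R/2\pi\mathbb Z$. Suppose*
$$\sigma(u-v)+\sigma(v-w)+\sigma(w-u)=0$$
*for all pairwise disjoint half-weights $u,v,w$. Then $\sigma(\alpha)=\sum_j\alpha_jt_j$ for some $t_1,\dots,t_m$.*

*Proof.* For half-weights $u,v$, the difference $\sigma(u-w)-\sigma(v-w)$ does not depend on the half-weight $w$ disjoint from both. For two disjoint choices of $w$ this follows from the hypothesis, and any two choices are disjoint from a third. These differences are additive, so they equal $\phi(u)-\phi(v)$ for some $\phi$. For disjoint $u,v$ we get $\sigma(u-v)=\phi(u)-\phi(v)$.

Let $\varepsilon,\varepsilon'$ be signed basis vectors. Take $u_0,u_1$ with supports of size $r-1$ and a signed basis vector $\varepsilon''$, disjoint from each other and from $\varepsilon,\varepsilon'$. Then
$$\phi(u_0+\varepsilon)-\phi(u_0+\varepsilon')=\sigma(u_0+u_1+\varepsilon+\varepsilon'')-\sigma(u_0+u_1+\varepsilon'+\varepsilon'').$$
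The right side is symmetric in $u_0,u_1$. So the left side is independent of $u_0$ and has the form $t(\varepsilon)-t(\varepsilon')$. Replacing entries one at a time shows that $\phi(u)$ is, up to a constant, the sum of $t$ over the signed basis vectors making up $u$.

Exchanging an entry of $u$ with an entry of $-v$ leaves $u-v$ unchanged. Hence $t(\varepsilon)+t(-\varepsilon)$ is constant. Subtracting half of this constant makes $t$ odd. ∎

## B Separation of Denominators

### B.1 Interpolation and Admissible Forms

We will turn identities on the cube into identities of rational functions. The first step uses the symmetrization of Minsky & Papert (1969).

**Lemma B.1.** *Consider bits $\xi_{ij}$ with $0\le i<J$ and $1\le j\le3d+1$, and put $t(\xi)=\sum2^i\xi_{ij}$. There is a linear map $p\mapsto p^\natural\in\mathbb C[t]$ on functions of degree at most $d$ with the following properties.*

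1. *$\deg p^\natural\le\deg p$ and $p^\natural(0)=p(0)$.*
2. *For $2^J$ integers $t$, the value $p^\natural(t)$ is a linear combination of the values $p(\xi)$ with $t(\xi)=t$, with coefficients independent of $p$.*

*Proof.* Averaging over permutations within each row turns $p$ into a polynomial $\tilde p$ of no larger degree in the row sums $s_0,\dots,s_{J-1}$. Put $p^\natural(t)=\tilde p(t,0,\dots,0)$.

For $b\in\{0,1\}^J$, let $t=\sum2^i(b_i+d)$. The hyperplane $\sum2^is_i=t$ contains $(t,0,\dots,0)$ and is parametrized by
$$s_i=b_i+d+2\kappa_i-\kappa_{i-1},\qquad\kappa_{-1}=\kappa_{J-1}=0.$$
When all $\kappa_i\in\{0,\dots,d\}$, these are possible row sums. Lagrange interpolation on this grid gives property 2. ∎

Take $d=3k$ and $J=\lceil(k+1)\log_2m\rceil$. We group some of the $m$ coordinates as follows.

- A *block* is a set of $4k+2$ coordinates.
- A *counter* consists of disjoint blocks, one for each bit in Lemma B.1.
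- A *register* consists of $8(r-1)$ disjoint counters.

Fix $5k$ disjoint registers. They occupy $O(\log m)$ coordinates. For numbers $\xi_B$ indexed by the blocks of a register $R$, put
$$z^\xi=z-2\sum_B\xi_B\mathbf 1_B,$$
and let $t(\xi)\in\mathbb C^{8(r-1)}$ list the values of its counters.

Let $\mathfrak b\subset\mathfrak a_{\mathbb C}$ be the subspace of forms for which $a(z^\xi)$ depends only on $z$ and $t(\xi)$, for every register and all complex $z,\xi$. For $a\in\mathfrak b$, we regard $\ell_\alpha(z^\xi)$ as a polynomial $\ell_\alpha(z;t)$. Its part $L_\alpha(t)$ of degree $r-1$ in $t$ is independent of $z$.

We call $a\in\mathfrak b$ *admissible* if, for every register and any four linearly independent weights, the corresponding forms $L_\alpha$ are a regular sequence.

**Lemma B.2.** *Every conical hypersurface in $\mathfrak a_{\mathbb C}$ contains an admissible form.*

*Proof.* Such a hypersurface meets $\mathfrak b$ in codimension at most one. For a given $R$ and $\alpha_1,\dots,\alpha_4$, the condition fails on a closed cone in $\mathfrak b$. It suffices to find a plane meeting this cone only at zero, since the cone then has codimension at least two.

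In each block of each register, choose two coordinates outside the supports of the $\alpha_i$. Using the first ones, define linear forms $\tau_l(z)$ with disjoint supports such that $\tau(z^\xi)=\tau(z)+t(\xi)$ for the register $R$. Using the supports of the $\alpha_i$ and the second ones, define linear forms $\lambda_i$ with $\lambda_i(\alpha_j)=\delta_{ij}$ and $\lambda_i(\mathbf 1_B)=0$ for all blocks.

Let $M_1,\dots,M_8$ be multilinear monomials of degree $r-1$ in disjoint sets of the variables $t_l$. The forms
$$a=\sum_{i=1}^4\lambda_i(z)\,\big(cM_{2i-1}+c'M_{2i}\big)(\tau(z))$$
lie in $\mathfrak b$ and have $L_{\alpha_i}=2(cM_{2i-1}+c'M_{2i})$. For $(c,c')\ne0$, these are nonzero forms in disjoint variables, hence a regular sequence. ∎

### B.2 Relations Between the Terms

Fix an admissible $a$. Let $\Xi$ be obtained from the cube by deleting all points with $\chi_\alpha=1$ and $\ell_\alpha=0$ for some $\alpha$, and at most four further points.

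**Lemma B.3.** *Suppose that, on $\Xi$,*
$$p_0+\sum_\alpha\frac{\chi_\alpha p_\alpha}{\ell_\alpha}+\sum_{\{\alpha,\beta\}}\frac{\chi_\alpha\chi_\beta c_{\alpha\beta}}{\ell_\alpha\ell_\beta}=0,\tag{B.1}$$
*where $\deg p_0\le2k$, $\deg p_\alpha\le k$ and $\deg c_{\alpha\beta}\le r-1$.*

1. *If all $p_\alpha$ and $c_{\alpha\beta}$ vanish, then $p_0=0$ on the cube.*
2. *If all $c_{\alpha\beta}$ vanish, then $p_\alpha=\ell_\alpha q_\alpha$ on the face $\chi_\alpha=1$, with $\deg q_\alpha\le\deg p_\alpha-r+1$.*
3. *Let $\alpha\ne\beta$ be long, with $\chi_\alpha\chi_\beta\not\equiv0$, and let $R$ be a register avoiding their supports. On the face $\chi_\alpha=\chi_\beta=1$, $z|_R=1$, the function $c_{\alpha\beta}$ is a constant linear combination of $\ell_\alpha$ and $\ell_\beta$. It vanishes there if $\deg c_{\alpha\beta}<r-1$.*

*Proof.* Fix a register $R$ and a point $z$ of the cube with $z|_R=1$. Applying Lemma B.1 to each counter associates with every $p$ of degree at most $3k$ a polynomial $p^\natural(z;t)$. Its total degree in $(z,t)$ is at most $\deg p$, and $p^\natural(z;0)=p(z)$. For polynomials $g_i$ of degree $O(m^k)$,
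$$\sum_ip_i(z^\xi)\,g_i(t(\xi))=0\ \text{ for all binary }\xi\quad\Longrightarrow\quad\sum_ip_i^\natural(z;t)\,g_i(t)\equiv0.\tag{B.2}$$
Indeed, the last polynomial vanishes on a grid of side $2^J\ge m^{k+1}$, which exceeds its degree.

Multiply (B.1) by $\prod_\gamma\ell_\gamma(z;t)^2$, and by a nonzero polynomial in $t$ of degree at most four that vanishes at those further deleted points which have the form $z^\xi$. The resulting polynomial identity holds for all binary $\xi$. There are $O(m^k)$ weights, so (B.2) gives
$$p_0^\natural+\sum_\alpha\frac{(\chi_\alpha p_\alpha)^\natural}{\ell_\alpha}+\sum_{\{\alpha,\beta\}}\frac{(\chi_\alpha\chi_\beta c_{\alpha\beta})^\natural}{\ell_\alpha\ell_\beta}=0\quad\text{in }\mathbb C(t).\tag{B.3}$$

We expand functions on the cube in the variables $1-z_j$. Restriction to $z|_R=1$ deletes exactly the monomials meeting $R$. So a function of degree at most $2k$ is zero if this restriction vanishes for more than $2k$ registers. Setting $t=0$ in (B.3) now proves part 1.

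For part 2, take $R$ avoiding the support of $\alpha$, and $z$ with $\chi_\alpha(z)=1$. The term of $-\alpha$ is then absent from (B.3). All other denominators are coprime to $\ell_\alpha$, because their leading forms are. Thus $\ell_\alpha(z;t)$ divides $p_\alpha^\natural(z;t)$.

Restrict to a line $t=st^0$ with $L_\alpha(t^0)\ne0$, and divide with remainder in $\mathbb C[z][s]$. The leading coefficient of the divisor is constant, so the quotient has total degree at most $\deg p_\alpha-r+1$. The remainder vanishes for the points $z$ under consideration. Setting $s=0$ gives $p_\alpha=\ell_\alpha q_R$ on the face $\chi_\alpha=1$, $z|_R=1$.

On the common face of two such registers, $\ell_\alpha(q_R-q_{R'})=0$. Applying (B.2) with each remaining register avoiding $\alpha$ gives $q_R=q_{R'}$ there. The coefficients of the $q_R$ therefore define a single polynomial $q_\alpha$. The function $p_\alpha-\ell_\alpha q_\alpha$ vanishes on the faces of at least $4k$ registers, so it is zero.

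For part 3, take $z$ in the stated face. If a weight $\gamma=c\alpha+c'\beta$ occurs in (B.3), its indicator forces $c,c'\in\{0,1\}$. As $\alpha+\beta$ is not a weight, every occurring $\gamma\ne\alpha,\beta$ is independent of $\alpha,\beta$. Clearing denominators gives
$$c_{\alpha\beta}^\natural\prod_\gamma\ell_\gamma\in I=(\ell_\alpha,\ell_\beta)\subset\mathbb C[t],$$
with the product taken over those $\gamma$.

Since $L_\alpha,L_\beta$ are coprime, cancellation of leading terms in $A\ell_\alpha+B\ell_\beta$ can be removed by subtracting a multiple of $(\ell_\beta,-\ell_\alpha)$ from $(A,B)$. So each $g\in I$ has a representation with $\deg A,\deg B\le\deg g-r+1$, and its leading form lies in $(L_\alpha,L_\beta)$. By admissibility and induction on degree, each $\ell_\gamma$ is a nonzerodivisor modulo $I$.

Hence $c_{\alpha\beta}^\natural=\kappa\ell_\alpha+\kappa'\ell_\beta$ with $\kappa,\kappa'\in\mathbb C$. These numbers are determined by the part of $c_{\alpha\beta}^\natural$ of degree $r-1$ in $t$. That part is independent of $z$, and is zero if $\deg c_{\alpha\beta}<r-1$. Set $t=0$. ∎

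### B.3 An Open Condition

Choose real numbers $\theta_\alpha=-\theta_{-\alpha}$ for long $\alpha$, such that $\pi$ and one number from each pair are linearly independent over $\mathbb Q$. Define the off-diagonal element $h\in W$ by
$$h_\alpha=e^{i\theta_\alpha}\ \text{ for long }\alpha,\qquad h_\alpha=0\ \text{ for short }\alpha.$$

For each pair $\pm\gamma$ with $|\gamma|=2$, choose a monomial $M_\gamma$ of $\partial_\gamma a$ avoiding the support of $\gamma$. It exists because $L_\gamma\ne0$ for a register avoiding that support. Let $W'$ be the space of off-diagonal $w\in W_{\mathbb C}$ for which $M_\gamma$ does not occur in $w_{\pm\gamma}$.

The commutator $[f_\gamma,x_a]$ is $f_\gamma$ times the part of $2\partial_\gamma a$ avoiding the support of $\gamma$. Hence
$$W_{\mathbb C}=\{x_b:b\in\mathfrak a_{\mathbb C}\}\oplus W'\oplus[C\ell^2_{\mathbb C},x_a].\tag{B.4}$$
The space $W'$ is stable under $\mathbb T$, transposition and adjoints.

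Let $\mathcal T_a\subset\mathbb C^\Xi$ consist of the functions
$$p_0+\sum_{\alpha\text{ short}}\chi_\alpha p_\alpha/\ell_\alpha,\qquad\deg p_0\le2k,\quad\deg p_\alpha\le k.$$
Let $\mathcal T_a^+$ be the span of $\mathcal T_a$ and the functions $\chi_\alpha/\ell_\alpha$ for long $\alpha$. It contains $\mathfrak a_{\mathbb C}$ and every $Q_a(w)$.

**Lemma B.4.** *Keep $\Xi$ and $W'$ fixed. The admissible form has a Zariski open neighborhood $\mathcal O$ on which these spaces are defined and have constant dimension, (B.4) holds, and the following is true.*

$(*)$ *Let $w\in W'$ have only short components, and let $p_\alpha,c_{\alpha\beta}$ be constants. If*
$$\sum_{\alpha\text{ long}}\frac{p_\alpha\chi_\alpha}{\ell_\alpha}+\sum_{\text{triangles}}\frac{c_{\alpha\beta}\chi_\alpha\chi_\beta}{\ell_\alpha\ell_\beta}+dC_a(h)[w]\in\mathcal T_a,$$
*then $w=0$ and all the constants vanish.*

*Proof.* Regard each numerator $p_\alpha$ in the definition of $\mathcal T_a$ as a function on its face. The kernel of the linear map defining $\mathcal T_a$ always contains the image of
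$$(q_\alpha)\mapsto\Big(-\sum\chi_\alpha q_\alpha,\ (\ell_\alpha q_\alpha)\Big),\qquad\deg q_\alpha\le k-r+1.$$
At the admissible form, kernel and image coincide by parts 1 and 2 of Lemma B.3. Neither rank can drop nearby, so both are locally constant. Condition $(*)$ is then open, and it implies that $\dim\mathcal T_a^+$ is constant. It remains to prove $(*)$ at the admissible form.

Part 3 of Lemma B.3 gives $c_{\alpha\beta}=0$ for triangles. Fix a short weight $\gamma$ and a monomial $M$ that could occur in $w_{\pm\gamma}$. Write $\gamma=v-v'$ with $v,v'$ disjoint and of equal support size. Choose $u_1,u_2,u_3\in\{0,1\}^m$ with supports of size $k-|\gamma|/2$, and a register $R$. Take them mutually disjoint and avoiding $\gamma$, $M$, and $M_\gamma$ when it is defined.

The weights $\alpha_j=u_j-v$ and $\beta_j=u_j-v'$ are long, and $\beta_j-\alpha_j=\gamma$. The numerator of this pair in $dC_a(h)[w]$ is
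$$\pm\big(e^{i\vartheta_j}w_\gamma+e^{-i\vartheta_j}w_{-\gamma}\big)(z-2\alpha_j),\qquad\vartheta_j=\theta_{\alpha_j}-\theta_{\beta_j}.$$
The three vectors $(e^{i\vartheta_j},e^{-i\vartheta_j})$ are pairwise independent.

For a form $p$, let $[p]$ be obtained by setting to zero the variables in $R$ and in the supports of $\gamma,u_1,u_2,u_3$. Taking top-degree parts in part 3 of Lemma B.3 gives
$$e^{i\vartheta_j}[w_\gamma]+e^{-i\vartheta_j}[w_{-\gamma}]=\kappa_j[\partial_{\alpha_j}a]+\kappa_j'[\partial_\gamma a].$$
If $|\gamma|\ge4$, the right side is zero, so $[w_{\pm\gamma}]=0$.

If $|\gamma|=2$, the four forms $[\partial_{\alpha_j}a]$, $[\partial_\gamma a]$ are independent, as one sees by restricting them to another register. The three left sides satisfy a linear relation with all coefficients nonzero, so every $\kappa_j=0$. Thus $[w_{\pm\gamma}]$ are multiples of $[\partial_\gamma a]$. The coefficient of $M_\gamma$ shows that they vanish.

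In both cases $M$ does not occur in $w_{\pm\gamma}$. Hence $w=0$, and part 2 of Lemma B.3 gives $p_\alpha=0$. ∎

## C The Critical Set

Let $W''\subset W'$ be a complement, stable under adjoints, to the complexified tangent space of $\mathbb Th$. Then
$$\dim\mathfrak a+\dim W''=\dim W-4\binom m2-m=\rho.$$

**Lemma C.1.** *Let $a\in\mathcal O$, and suppose that all $z\in\Xi$ are isolated for $a$.*

1. *We have $x_{a'}+\epsilon w\notin\mathcal D$ for all $a'$ near $a$, all off-diagonal $w$ near $h$, and all small $\epsilon\ne0$.*
2. *On a fixed neighborhood of $(0,h)$ in $\mathfrak a_{\mathbb C}\times(h+W'')$, the map $(b,w)\mapsto\mu(x_{a+\epsilon^2b}+\epsilon w)$ is injective for all small $\epsilon\ne0$.*

*Proof.* By (A.2),
$$\Phi:=\epsilon^{-2}\big(\lambda_z(x_{a'+\epsilon^2b}+\epsilon w)-a'(z)\big)_{z\in\Xi}=b+Q_{a'}(w)+\epsilon C_{a'}(w)+O(\epsilon^2).$$
Choose linear maps $\pi_{a'}$ with kernel $\mathcal T^+_{a'}$, depending holomorphically on $a'$. The pair $(\Phi,\epsilon^{-1}\pi_{a'}\Phi)$ extends holomorphically to $\epsilon=0$, where it equals
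$$\big(b+Q_{a'}(w),\ \pi_{a'}C_{a'}(w)\big).$$
For fixed $a'$ and $\epsilon\ne0$, the pair factors through $\mu$. By the inverse function theorem with parameters, it suffices to show that at $a'=a$ its limit has injective differential on $\mathfrak a_{\mathbb C}\times W''$ at $(0,h)$.

Let $(\dot b,\dot w)$ lie in the kernel, and put $\sigma(\alpha)=\dot w_\alpha/h_\alpha$ for long $\alpha$. The first component gives
$$\dot b+\sum_{\alpha\text{ long}}\big(\sigma(\alpha)+\sigma(-\alpha)\big)\chi_\alpha/\ell_\alpha=0.$$
By $(*)$, $\sigma$ is odd. Then $\dot b=0$ by part 1 of Lemma B.3.

Applying $(*)$ to the second component shows that $\dot w$ has no short components and that, for every triangle,
$$\sin(\theta_\alpha+\theta_{\beta-\alpha}-\theta_\beta)\,\big(\sigma(\alpha)+\sigma(\beta-\alpha)-\sigma(\beta)\big)=0.$$
The sine is nonzero. By Lemma A.2, $\dot w$ lies in the complexified tangent space of $\mathbb Th$, so $\dot w=0$. ∎

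**Proof of Theorem 3.1.** The set $\mathcal D$ is a closed cone invariant under $\mathrm{SO}(n,\mathbb C)$. Suppose its codimension is at most one. This group is connected and has no nontrivial characters, so $\mathcal D$ contains the zero set of a nonconstant homogeneous invariant $\Delta$. For off-diagonal $w$, write
$$\Delta(x_a+\epsilon w)=\epsilon^s\Delta_s(a,w)+O(\epsilon^{s+1}),\qquad\Delta_s\not\equiv0.$$

If $s=\deg\Delta$, then $\Delta$ is constant along every direction $x_a$. The directions along which $\Delta$ is constant form an invariant subspace, and $W_{\mathbb C}$ is irreducible. This would make $\Delta$ constant. Hence $\Delta_s(\cdot,h)$ is either zero or homogeneous of positive degree. In both cases it vanishes on an irreducible conical hypersurface $D$.

Choose an admissible form in $D$ by Lemma B.2. Define $\Xi$ using the exceptional points of Lemma A.1 as the further deleted points. A generic $a\in D$ then satisfies the assumptions of Lemma C.1.

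The polynomial $\epsilon^{-s}\Delta(x_{a'}+\epsilon w)$ vanishes at $(a,h,0)$ and is not divisible by $\epsilon$. It therefore has zeros arbitrarily near this point with $\epsilon\ne0$. They give points of $\mathcal D$, contradicting part 1 of Lemma C.1. ∎

## D Spectrally Rigid Multivectors

### D.1 Diagonal Elements

Let $a_0$ be the elementary symmetric form of degree $r$, and put $x_0=x_{a_0}$. This is a multiple of the $r$-th power of the Kähler form, which also appears as an extremal example in Hastings & O'Donnell (2022). Let $E_j$ be its eigenvalue on $S_j$, so that $E_{m-j}=(-1)^rE_j$.

By Newton's identities, $E_j=m^rp_m(1-2j/m)$, where the degree-$r$ polynomials $p_m(s)$ converge coefficientwise to $s^r/r!$. For large $m$ this gives
$$E_0>E_1>\dots>E_{2k}>|E_j|\quad(2k<j<m-2k),\qquad E_0-E_1\le2(E_1-E_2).\tag{D.1}$$
Checking on basis elements gives the sum rules
$$\sum_ie_iye_i=(n-2k)y,\qquad\sum_j(f_jyf_j^*+f_j^*yf_j)=(m-k)y,\qquad y\in W.\tag{D.2}$$
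For $y=x_0$ they yield
$$(m-k)E_j=(m-j)E_{j+1}+jE_{j-1}.\tag{D.3}$$

**Lemma D.1.** *Every $y\in W$ isospectral to $x_0$ lies in $\mathrm O(n)x_0$.*

*Proof.* Let $F_0,F_1$ be the eigenspaces of $y$ for $E_0,E_1$. Their dimensions are $\delta$ and $\delta m$. Put $V=C\ell^1_{\mathbb C}$.

It suffices to find a nonzero $\psi\in F_0$ of definite parity whose annihilator in $V$ has dimension at least $m-1$. The annihilator is isotropic, so after an orthogonal change of frame it contains $m-1$ of the $f_j$. By parity, $\psi$ is then proportional to a basis vector, which a further change of frame makes $\Omega$. In that frame,
$$\langle x_0y\rangle_0=\langle\Omega,y\Omega\rangle=E_0=\binom mr=|x_0|^2=|y|^2,$$
so $y=x_0$.

For a unit vector $\psi\in F_0$, put $A=\sum_ie_i\psi\psi^*e_i$. By (D.2) and (D.3),
$$\operatorname{tr}\big((y-E_1)A\big)=0.\tag{D.4}$$

*Case 1: $F_0$ lies in one parity space.* Then $VF_0\perp F_0$, and (D.4) forces $VF_0\subset F_1$. For odd $r$ this gives $\dim V\psi\le m$, as required.

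For even $r$, the determinant of the map $V\to F_1$, $v\mapsto v\psi$, is a form of degree $n$ in $\psi\in F_0\cong\mathbb C^2$. It vanishes at some $\psi\ne0$, and we may assume $f_1\psi=0$. Then $\psi$ and $\Theta\psi$ lie in $F_0$ and have opposite $Z_1$-eigenvalues. Let $V'$ be spanned by $e_3,\dots,e_n$. The subspaces $V'\psi$ and $V'\Theta\psi$ of $F_1$ are orthogonal and have equal dimension, so $\dim V'\psi\le m$. Together with $f_1$, this gives $m-1$ independent vectors annihilating $\psi$.

*Case 2: $F_0$ is spanned by unit vectors $\psi,\psi'$ of opposite parity.* Here $r$ is even. Label them so that the part $F_1'$ of $F_1$ with the parity of $\psi'$ has dimension at most $m$.

Bring the real skew matrix $\operatorname{Im}\langle\psi,e_ie_j\psi\rangle$ to normal form. The vectors $f_j\psi$ and $f_j^*\psi$ become pairwise orthogonal, with squared norms $\nu_j$ and $1-\nu_j$, where $\frac12\ge\nu_1\ge\dots\ge\nu_m$. The nonzero eigenvalues of $A$ are the nonzero numbers among $2\nu_j$ and $2(1-\nu_j)$. The same normal form shows, for arbitrary spinors, that
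$$\sum_i|\langle\phi,e_i\phi'\rangle|^2\le2\|\phi\|^2\|\phi'\|^2.\tag{D.5}$$

Put $\omega=\langle\psi',A\psi'\rangle\le2$ and $\sigma=\sum_{j\ge2}\nu_j$. The space $\mathbb C\psi'\oplus F_1'$ has dimension at most $m+1$, so the trace of $A$ on its orthogonal complement is at least $2\sigma$. Equation (D.4) gives $2\sigma(E_1-E_2)\le\omega(E_0-E_1)$. By (D.1), $\sigma\le\omega\le2$.

The vector $\Theta\psi\in F_0$ has definite parity. If it were proportional to $\psi$, all $\nu_j$ would equal $\frac12$, contradicting $\sigma\le2$. So it is proportional to $\psi'$.

Write $\psi=\psi_1+\psi_2$, where $\psi_1$ is the part with $N<m/3$. Then $\|\psi_2\|^2\le\sigma/(m/3-1)$. Also $\langle\Theta\psi_1,e_i\psi_1\rangle=0$, since $\Theta$ maps $S_j$ to $S_{m-j}$. By (D.5),
$$\omega=\sum_i\big|\langle\Theta\psi,e_i\psi_2\rangle+\langle\Theta\psi_2,e_i\psi_1\rangle\big|^2\le8\|\psi_2\|^2\le\frac{8\omega}{m/3-1}.$$
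Thus $\omega=\sigma=0$, and $f_2,\dots,f_m$ annihilate $\psi$. ∎

For $y$ near $x_0$ and $j\le r$, let $\tau_j(y)$ be the sum of the eigenvalues near $E_j$, divided by $\delta$. Write $y=y^0+y'$, where $y^0=\sum_jP_jyP_j\in W$.

For even $r$, the blocks of $y^0$ on $S_j$ and $S_{m-j}$ are isospectral through $\Theta$. So in all cases $\tau_j(y^0)=\operatorname{tr}(P_jy^0)$. There is only one permutation-invariant functional on $\mathfrak a$ up to scale. Hence
$$\tau_j(y^0)=\kappa_j\tau_0(y^0),\qquad\kappa_j=\binom mj\frac{E_j}{E_0},\qquad\kappa_1=m-k.\tag{D.6}$$

**Lemma D.2.** *There is a constant $K$ such that every $y\in W$ near $x_0$ with $P_2y\Omega=0$ satisfies*
$$|y'|^2\le K\sum_{j\le r}|\tau_j(y)-\kappa_j\tau_0(y)|.$$

*Proof.* As $y\to x_0$, second-order perturbation theory gives $\tau_j(y)=\tau_j(y^0)+H_j(y')+o(|y'|^2)$, where
$$H_j(w)=\sum_{0<|i-j|\le k}\frac{\|P_iwP_j\|_{\mathrm{HS}}^2}{E_j-E_i}.$$
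Let $w\in W$ satisfy $w^0=0$, $P_2w\Omega=0$, and $H_j(w)=\kappa_jH_0(w)$ for all $j\le r$. By compactness, it suffices to show that $w=0$.

For even $c\in[2,k]$, (D.2) gives $(m-k)P_cw\Omega=\sum_jf_jP_{c+1}wf_j^*\Omega$. Since $\sum f_jf_j^*=m-c$ on $S_c$, the Cauchy–Schwarz inequality yields
$$(m-k)^2\|P_cw\Omega\|^2\le(m-c)\|P_{c+1}wP_1\|_{\mathrm{HS}}^2.$$
By (D.3),
$$(m-c)(E_1-E_{c+1})=(m-k)(E_0-E_c)-c(E_1-E_{c-1}).$$
Together these give $H_1(w)\ge(m-k)H_0(w)$, with strict inequality unless $P_cw\Omega=0$ for all $c\ge4$. So $w\Omega=0$, and all $H_j(w)$ vanish.

If $wP_i=0$ for $i<j$, then $H_j(w)$ is a sum of nonnegative terms. By induction, $wP_j=0$ for all $j\le r$.

Let $\alpha$ have $q<|\alpha|/2$ negative entries. Then $w_\alpha$ vanishes at all points with at most $r-q$ minus signs, and its degree is at most $r-q$. Expansion in the variables $1-z_j$ shows that $w_\alpha=0$. The remaining components vanish because $w$ is Hermitian and $w^0=0$. ∎

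**Proof of Theorem 3.2.** Put $\phi(z)=\sum_{z_i=-1}2^i$. Consider the forms $a$ close to $a_0$ that order each layer $N(z)=j$, $j\le r$, strictly and in the same way as $\phi$. They form an open set, which contains $a_0-t\sum_i2^iz_i\partial_ia_0$ for small $t>0$. Fix such an $a$.

Let $\eta=\eta(y,x_a)$ be small. Replace $y$ by a point of its orbit nearest to $x_0$. By Lemma D.1 and compactness, it is close to $x_0$. Minimality gives $\langle\Omega,[B,y]\Omega\rangle=0$ for all bivectors $B$, and taking $B=f_if_j$ gives $P_2y\Omega=0$.

Since $x_a$ satisfies (D.6), Lemma D.2 gives $|y'|^2=O(\eta)$. The compression of $y'$ to each of the top $r+1$ eigenvalue clusters of $y^0$ is zero. It therefore moves those eigenvalues by $O(|y'|^2)$. For $j\le r$, the spectra of $y^0$ and $x_a$ on $S_j$ thus differ by $O(\eta)$.

Use $\mathrm U(m)\subset\mathrm{SO}(n)$ to diagonalize $y^0$ on $S_1$, with the same ordering as $x_a$. Let $x_b$ be the diagonal part of $y$. Then $b(z)=a(z)+O(\eta)$ when $N(z)\le1$.

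Fix $j\le r$. The sum of $b(z)$ over $N(z)=j$, $z_i=-1$ is a functional invariant under permutations fixing $i$. It is therefore a combination of two sums of coefficients of $b$, over the monomials containing $z_i$ and over the others. These two sums are determined by the values of $b$ on $N(z)\le1$. Hence
$$\sum_{N(z)=j}\phi(z)\big(b(z)-a(z)\big)=O(\eta).$$

By Schur's majorization theorem, $(b(z))_{N(z)=j}$ lies within $O(\eta)$ of the convex hull of the permutations of $(a(z))_{N(z)=j}$. By the rearrangement inequality, $(a(z))$ is the unique maximizer of pairing with $\phi$ on this polytope. The distance to a unique maximizing vertex is bounded by a constant times the loss in the pairing. So $b=a+O(\eta)$ on this layer.

The values on $N(z)\le r$ determine a form of degree $r$, so $b=a+O(\eta)$. Finally,
$$|y-x_b|^2=|y|^2-|x_b|^2=O(\eta),$$
because the spectrum determines $|y|$. ∎

### D.2 A Regular Element

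The argument below recovers a matrix from products along cycles, up to diagonal similarity and transposition. This idea is familiar from the principal minor problem (Hartfiel & Loewy, 1984).

**Proof of Theorem 3.3.** Take $\Xi$, $W'$ and $\mathcal O$ from any admissible form. Choose a real $a\in\mathcal O$ to which Theorem 3.2 applies and for which every $z$ is isolated. We first show that
$$w\in W'\cap W\ \text{ and }\ Q_a(w)\in\mathfrak a\text{ on the whole cube}\quad\Longrightarrow\quad w=0.\tag{D.7}$$
Put $b=-Q_a(w)$. Since $z$ and $-z$ are not coupled at second order, the spectrum of $x_{a+\epsilon^2b}+\epsilon w$ is within $O(\epsilon^3)$ of that of $x_a$. By Theorem 3.2, this element is within $O(\epsilon^{3/2})$ of the orbit of $x_a$. So $w$ is tangent to the orbit, and (B.4) gives $w=0$.

For small $\epsilon>0$, the element $x_\epsilon=x_a+\epsilon h$ lies outside $\mathcal D$ by Lemma C.1. Suppose that, along a sequence $\epsilon\to0$, there are $y_\epsilon\in W\setminus Gx_\epsilon$ isospectral to $x_\epsilon$.

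We have $\eta(x_\epsilon,x_a)=O(\epsilon^2)$. By Theorem 3.2, we may assume $y_\epsilon=x_a+O(\epsilon)$. By (B.4), a further rotation puts its off-diagonal part in $W'$. Comparing the functions $\lambda_z$ then gives
$$y_\epsilon=x_{a+\epsilon^2b}+\epsilon w,$$
with $b\in\mathfrak a$ and $w\in W'\cap W$ bounded, and
$$b+Q_a(w)-Q_a(h)+\epsilon\big(C_a(w)-C_a(h)\big)=O(\epsilon^2).$$
Pass to a subsequence with $(b,w)\to(b^*,w^*)$. Then
$$b^*+Q_a(w^*)=Q_a(h),\qquad C_a(w^*)-C_a(h)\in\mathcal T_a^+.$$

The first equation and $(*)$ give $|w^*_\alpha|=1$ for long $\alpha$. The long terms therefore cancel in that equation. By (D.7), $w^*$ has no short components, and so $b^*=0$. Write $w^*_\alpha=e^{i\theta^*_\alpha}$.

For pairwise disjoint half-weights $u_1,u_2,u_3$, put
$$\vartheta=\theta_{u_1-u_2}+\theta_{u_2-u_3}+\theta_{u_3-u_1},$$
and define $\vartheta^*$ in the same way from $\theta^*$. The second relation and $(*)$ give $\cos\vartheta^*=\cos\vartheta$. Thus $\vartheta^*\equiv\pm\vartheta\pmod{2\pi}$, with a unique sign for each triple.

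For four disjoint half-weights, the alternating sum of $\vartheta^*$ over their four triples vanishes. Each of the six edges occurs in two triples, so rational independence of the $\theta_\alpha$ forces the four signs to agree. Any two triples are disjoint from a third, which can be reached from either by replacing one member at a time. Hence all signs agree.

After transposing if necessary, Lemma A.2 applies to $\theta^*-\theta$ and gives $w^*\in\mathbb Th$. Applying elements of $\mathbb T$, we may assume $w\to h$ and $w\in h+W''$. Since $b\to0$, part 2 of Lemma C.1 gives $y_\epsilon=x_\epsilon$ for small $\epsilon$. All transformations applied to $y_\epsilon$ belong to $G$, so this contradicts its choice. ∎
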